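# When Unfaithfulness Needs Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Violations of faithfulness are usually set aside on the ground that they need finely tuned parameters. For acyclic models over finite-valued variables, whose mechanisms may contain further hidden variables, we determine exactly when this is so. An independence, or any other polynomial constraint, can be maintained to arbitrary accuracy under perturbations of fixed size if and only if it survives independent noise applied to the values of the observed variables. When it does, every conditional distribution can be left free by $1/20$, with the hidden causal relations intact. For models with rational parameters, $O(\log^2(1/\delta))$ variables suffice for accuracy $\delta$, and this order is optimal in the worst case. If the observed variables are binary, a null effect needs fine-tuning exactly when holding further observed variables fixed exposes it. In particular, Eberhardt's undetectable direct cause needs none.

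## 1. Introduction

Causal discovery reads independence as the absence of a causal connection. The standard defense of this practice is that a connection can be concealed only by a coincidence among parameters, which the slightest disturbance would undo. Eberhardt (ms.) describes a direct cause that escapes every surgical experiment on the observed variables. He notes that the standard defense could be used to exclude it, since its parameters lie in a set of measure zero. But he also points out that it does not arise from canceling paths, and that a more precise measure-theoretic account is missing.

The defense holds the graph fixed, including its hidden part. A scientist does not know the hidden part, and each mechanism in her model may itself be a large network. To dismiss a violation she needs to know that *every* way of producing it is delicate.

We determine when that is true. We show that the mechanisms of any finite model can be rebuilt so that perturbing all parameters at once has, to arbitrary accuracy, only one kind of effect: it adds independent noise to the values of the observed variables (Theorem 1). No construction can remove that effect. This gives an exact criterion for fine-tuning (Theorem 2), a measure-theoretic bound that is uniform over hidden structures (Theorem 3), and a description of the independences that pass the criterion (Theorem 4). The size of the construction is of optimal order (Theorem 5).

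## 2. Stability

A *model* is a causal Bayes net on a finite acyclic graph. Each variable has finitely many values, at least two, and a *table* whose rows give its distribution for each configuration of its parents. The variables in a fixed set $\mathbf O$ are observed, and the rest are hidden. A surgical intervention, written $set(\cdot)$, replaces a table by a constant. Following Woodward (2003), $x$ is a *direct cause* of $z$ relative to a set $\mathbf V$ if the value to which $x$ is set matters to the distribution of $z$ for some setting of $\mathbf V\setminus\{x,z\}$.

A model is faithful if it has no independences beyond those its graph implies. For each graph the unfaithful parameters have measure zero (Meek, 1995; Spirtes et al., 2000), and Pearl (2000) motivates faithfulness as stability under changes of parameters. Boeken et al. (2024) extend such results to nonparametric models and to hidden variables, again one graph at a time. On the other side, Uhler et al. (2013) show that near violations fill much of the parameter space of large linear models, and Andersen (2013) argues that regulated systems produce violations systematically. Mazaheri et al. (2026) use interventions to weaken the assumption. Our question is which violations can persist throughout a region of parameters of fixed width.

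**Definition 1 (Perturbation)** *An $\varepsilon$-perturbation of a model is a model on the same graph in which each row of each table is within total variation distance $\varepsilon$ of the original row.*

A perturbation is a simultaneous soft intervention on all variables, observed or hidden. It may treat each row differently, and it may be chosen with full knowledge of the model. We compare it with a much narrower kind of soft intervention.

**Definition 2 (Nudge)** *A nudge $\Gamma$ consists of a stochastic matrix $\Gamma_i(b|a)$ on the values of each observed variable $i$. In the nudged model $M^\Gamma$, the value $a$ produced by the table of $i$ is replaced by an independent draw from $\Gamma_i(\cdot|a)$. The new value is the one that is recorded and that acts on the children of $i$.*

Nudges are interventions that depend on the natural value of their target (Young et al., 2014), and they require no knowledge of its causes. Leaving a variable alone and setting it surgically are special cases. For a binary variable, with $\alpha=\Gamma_i(0|1)$ and $\alpha'=\Gamma_i(1|0)$,

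$$\Gamma_i=\alpha\cdot set(0)+\alpha'\cdot set(1)+(1-\alpha-\alpha')\cdot \mathrm{id}. \tag{1}$$

So a small nudge of a binary variable is just occasional surgery.

Write $p_M^\Lambda$ for the distribution of $\mathbf O$ in $M^\Lambda$. It is affine in each $\Lambda_i$ separately. For two models with the same observed variables, let

$$d(M,N)=\max_\Lambda \|p_M^\Lambda-p_N^\Lambda\|_{TV}.$$

Since nudges compose, $d(M^\Gamma,N^\Gamma)\le d(M,N)$. If the observed variables are binary, (1) shows that $d(M,N)=0$ exactly when $M$ and $N$ agree under passive observation and all surgical experiments on $\mathbf O$.

A *constraint* is an equation $f(M)=0$, where $f$ is a polynomial in the probabilities $p_M^\Lambda(o)$ for finitely many fixed $\Lambda$. Conditional independences, null effects and equalities between experiments are constraints. So is any finite conjunction of constraints, by summing squares. Each $f$ has a constant $c_f$ with $|f(M)-f(N)|\le c_f\,d(M,N)$.

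## 3. Refinement

Eberhardt's models $T$ and $C$ have observed binary variables $x\to y\to z$, a hidden common cause $u$ of $x$ and $z$, and a hidden common cause $v$ of $y$ and $z$. Model $T$ also has the arrow $x\to z$: with $u,v,y$ held at 1, switching $x$ moves the probability of $z=1$ from $0.8$ to $0.65$. Nevertheless the two models agree under all surgical experiments on $x,y,z$, so $d(T,C)=0$. The agreement is delicate. Eberhardt breaks it by changing a single parameter by $0.05$.

To ask whether it has to be delicate, we allow each mechanism to have an internal structure.

**Definition 3 (Refinement)** *A refinement $M^*$ of $M$ is a model with the same observed variables, partitioned into one module for each variable of $M$. Each module contains a set of variables called its carrier. Arrows enter the module of $i$ only from the carriers of the parents of $i$. An observed variable is its own carrier. Each value of a hidden variable is assigned a configuration of its carrier.*

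Let $h$ assign values to some, possibly none, of the hidden variables of $M$. We write $M_h$ for the model in which these are held fixed, and $M^*_h$ for the model in which their carriers are held at the corresponding configurations. The same notation applies to perturbations of $M^*$.

**Theorem 1** *For every model $M$ and every $0<\delta<1/2$ there is a refinement $M^*$ with the following properties.*

1. *$d(M^*_h,M_h)\le\delta$ for all $h$.*
2. *For every $1/20$-perturbation $N$ of $M^*$ there is a nudge $\Gamma$, with all $\Gamma_i(a|a)\ge 9/10$, such that $d(N_h,M_h^\Gamma)\le\delta$ for all $h$.*
3. *The hidden variables of $M^*$ are binary. Every binary variable has at most three parents, and the other variables have a number of parents that does not depend on $\delta$.*
4. *If the tables of $M$ are rational, $M^*$ has $O(\log^2(1/\delta))$ variables, with a constant depending on $M$.*

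The proof is in Appendix A. It builds on reliable computation with unreliable gates (von Neumann, 1956; Pippenger, 1985). Circuits that keep secrets despite tampering are a related idea in cryptography (Ishai et al., 2006).

Reliability alone is not enough here. Suppose a network computes $z=x\oplus u$ for a hidden fair coin $u$, and errs with probability $0.04$ when $x=0$ and $0.05$ when $x=1$, always in the same direction. It is reliable, but it reveals $x$. We need the probability of error to depend on the correct output and, up to $\delta$, on nothing else, although the perturbation is free to transmit other information through the pattern of internal errors. We also need accurate probabilities from coins whose biases are unknown.

**Corollary 1** *For every $0<\delta<1/2$, model $T$ has a refinement with $O(\log^2(1/\delta))$ binary variables, each with at most three parents, such that every $1/20$-perturbation is within distance $\delta$ of a model with the graph of $C$. Yet in every such perturbation, with $y$ and the carriers of $u$ and $v$ held at 1, switching $x$ changes the probability of $z=1$ by at least $0.12-2\delta$.*

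**Proof.** We have $d(T^\Gamma,C^\Gamma)=0$, and $C^\Gamma$ has the graph of $C$. In $T^\Gamma$ the stated effect is $0.15\,(\Gamma_z(1|1)-\Gamma_z(1|0))\ge0.12$. ∎

One may now change every parameter by $0.05$, and the direct cause stays both strong and hidden.

## 4. Fine-Tuning

**Definition 4 (Fine-Tuning)** *Suppose $f(M)=0$. The constraint needs no fine-tuning at $M$ if there is an $\varepsilon>0$ such that, for every $\delta>0$, some model $N$ with $d(N,M)\le\delta$ has $|f|\le\delta$ on all its $\varepsilon$-perturbations. Otherwise it needs fine-tuning.*

The tolerance $\varepsilon$ stays fixed while the accuracy improves. The model $N$ may have any graph at all, so to say that a constraint needs fine-tuning is to make a claim about all possible mechanisms. Call a constraint *nudge-invariant* at $M$ if $f(M^\Gamma)=0$ for every $\Gamma$.

**Theorem 2** *For a constraint satisfied by $M$, the following are equivalent.*

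1. *It is nudge-invariant at $M$.*
2. *For every $\delta>0$ there is a refinement $M^*$, with $d(M^*_h,M_h)\le\delta$ for all $h$, that has $|f|\le\delta$ on all its $1/20$-perturbations.*
3. *It needs no fine-tuning at $M$.*

**Proof.** Assume the first condition. For $N$ and $\Gamma$ as in Theorem 1, $|f(N)|=|f(N)-f(M^\Gamma)|\le c_f\delta$. Rescaling $\delta$ gives the second condition, which plainly implies the third.

Assume the third, and let $\Gamma$ satisfy $\Gamma_i(a|a)\ge1-\varepsilon$ throughout. Then $N^\Gamma$ is an $\varepsilon$-perturbation of $N$, so $|f(M^\Gamma)|\le\delta+c_f\delta$. As $\delta$ is arbitrary, $f(M^\Gamma)=0$. This is a polynomial in the free entries of $\Gamma$ that vanishes on a set with nonempty interior. Hence it vanishes identically. ∎

A question about infinitely many hidden structures has become one polynomial identity. There are also no intermediate cases: if any positive tolerance can be sustained, then $1/20$ can. The refinement in Theorem 1 does not depend on $f$, so it protects all nudge-invariant constraints at once.

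Definition 4 concerns the worst perturbation. The same dividing line appears for random parameters. Let $\varphi(N)=\max_\Gamma|f(N^\Gamma)|$ be the largest departure from the constraint that a nudge can produce.

**Theorem 3** *Let $f$ have degree $D\ge1$ and let $n=|\mathbf O|$. Take any graph in which the tables of the observed variables have $k$ free parameters in all. Fix the hidden tables arbitrarily, and draw the observed tables uniformly. For every $t>0$ the resulting model $N$ satisfies*

$$\Pr\big(|f(N)|<t\,\varphi(N)\big)\le 4k\,t^{1/(nD)}.$$

**Proof.** As a function of the observed tables, $f$ is a polynomial of degree at most $nD$ on a convex body $K\subset\mathbb R^k$. Nudged tables also lie in $K$, so $\varphi(N)\le\sup_K|f|$. Brudnyi and Ganzburg (1973) prove that a polynomial of degree at most $r$ satisfies $\sup_K|f|\le(4k/\lambda)^r\sup_E|f|$ for every measurable $E\subseteq K$ of relative volume $\lambda>0$. Apply this to $E=\{|f|<t\sup_K|f|\}$. ∎

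The bound involves the hidden structure only through $k$. So for bounded $k$, however elaborate the hidden mechanisms are, it is unlikely that a constraint nearly holds when some nudge would clearly break it. This is the part of Meek's argument that survives ignorance of the graph.

## 5. Faithfulness

It remains to say which independences are nudge-invariant. The answer is a form of separation that mentions interventions but no graph.

**Theorem 4** *Let $\mathbf A,\mathbf B,\mathbf C$ be disjoint sets of observed variables. The independence $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$ is nudge-invariant at $M$ if and only if, for each value $c$ of $\mathbf C$, there are a partition $\mathbf O=\mathbf L\cup\mathbf R$ and functions $G,H$ such that*

$$p_M^\Gamma(a,b,c)=G(a,\Gamma_{\mathbf L})\,H(b,\Gamma_{\mathbf R})\qquad\text{for all }a,b,\Gamma. \tag{2}$$

*If the observed variables are binary, it suffices to have such a factorization for the experiments in which each variable is either left alone or set surgically.*

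**Proof.** Equation (2) gives the independence in every $M^\Gamma$.

Conversely, fix $c$ and regard $F_{ab}=p_M^\Gamma(a,b,c)$ as a matrix of polynomials in the free entries of $\Gamma$. It is nonzero, since we can set $\mathbf C=c$. Its $2\times2$ minors vanish identically, so it has rank one over the field of rational functions. Divide a nonzero column by the greatest common divisor of its entries, and call the result $(G_a)$. Then $F_{ab}=G_aH_b$ for rational functions $H_b$. The reduced denominator of $H_b$ divides every $G_a$, so $H_b$ is a polynomial.

If some $G_a$ and some $H_b$ both involved $\Gamma_i$, their product would have degree at least two in the entries of $\Gamma_i$. But $F_{ab}$ is affine in $\Gamma_i$. So we may take $\mathbf L$ to consist of those $i$ for which $\Gamma_i$ occurs in some $G_a$.

For the last claim, expand each $\Gamma_i$ by (1). The resulting sum over surgical experiments splits into a sum for $\mathbf L$ times a sum for $\mathbf R$. ∎

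For null effects the criterion reduces to Woodward's definition.

**Corollary 2** *Let the observed variables be binary, and suppose that $x$ is not a direct cause of $z$ relative to $\mathbf V\subseteq\mathbf O$. This constraint needs fine-tuning if and only if $x$ is a direct cause of $z$ relative to some $\mathbf V'$ with $\mathbf V\subseteq\mathbf V'\subseteq\mathbf O$.*

**Proof.** If there is such a $\mathbf V'$, a nudge that sets $\mathbf V'\setminus\mathbf V$ breaks the constraint. If there is none, the effect of $x$ vanishes under every further surgical intervention, trivially so when $z$ is set. By (1) it vanishes under every nudge. Now apply Theorem 2. ∎

The familiar violations divide as follows. In the first four rows, $x$ is a parentless cause that is independent of its effect $z$, and the model has one further variable.

| Violation | Further variables | Needs fine-tuning |
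|---|---|---|
| Canceling paths | mediator observed | yes |
| Canceling paths | mediator hidden | no |
| Noisy *xor* | second cause observed | yes |
| Noisy *xor* | second cause hidden | no |
| Model $T$, with $y$ held fixed | $u,v$ hidden | no |

When the further variable is observed, setting it exposes the effect. When it is hidden, nudges of $x$ and $z$ preserve their independence.

The restriction to binary variables in Corollary 2 matters. Take a single-path violation in the manner of McDermott (1995): $y$ has values $0,1,2$ and copies a binary $x$, and $z$ indicates whether $y=2$. No surgical experiment shows an effect of $x$ on $z$. The nudge that turns $y=1$ into $y=2$ does, so this null effect needs fine-tuning.

## 6. Hidden Variables

Theorem 1 attains accuracy $e^{-c\sqrt{s}}$ with $s$ variables, for some $c>0$ depending on the rational model. One cannot do better in general. Let $X$ be the model in which $x$ and $y$ are independent fair coins and $z=x\oplus y$, with all three observed. Write $F_{ab}=p(z=1|set(x=a,y=b))$. The constraint that $F_{00}=F_{11}$ and $F_{01}=F_{10}$ is nudge-invariant at $X$.

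**Theorem 5** *Let $0<\varepsilon\le1$ and $0<\delta\le1/4$. Suppose $d(N,X)\le\delta$, and that every $\varepsilon$-perturbation of $N$ has $|F_{00}-F_{11}|\le2\delta$ and $|F_{01}-F_{10}|\le2\delta$. Then $N$ has at least $k(k-1)/2$ variables, where*

$$k=\left\lfloor\frac{\log(1/(2\delta))}{\log(8/\varepsilon)}\right\rfloor .$$

The proof is in Appendix B. It allows hidden variables with arbitrarily many values and parents. Any refinement of $X$ with the first two properties in Theorem 1 meets the hypothesis with $\varepsilon=1/20$, so the order $\log^2(1/\delta)$ is optimal.

## 7. Implications for Causal Discovery

Suppose a scientist assumes only that the independences she finds need no fine-tuning. She can still draw conclusions about experiments she has not performed.

**Corollary 3** *Suppose that $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$ needs no fine-tuning at $M$.*

1. *If $x\in\mathbf A$ and $z\in\mathbf B$, neither is a direct cause of the other relative to $\mathbf O$.*
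2. *Each value $c$ of positive probability splits into two parts $c_L,c_R$ such that $p(b|c)=p(b|c_R,set(c_L))$ and $p(a|c)=p(a|c_L,set(c_R))$ for all $a,b$.*

**Proof.** For the first claim, use a nudge that randomizes one of $x,z$ uniformly, leaves the other alone, and sets the remaining observed variables. For the second, split $c$ by the partition in (2). The conditional distribution of $\mathbf B$ given $c$ is proportional to $H$, so it does not depend on $\Gamma_{\mathbf L}$. Setting $c_L$ cannot lower the probability of $c$, so that distribution remains defined. The argument for $\mathbf A$ is symmetric. ∎

The first claim is adjacency-faithfulness (Ramsey et al., 2006) for the graph of Woodward's direct causes.

The second supports the rule of Cooper (1997). Let $x\perp\!\!\!\perp z\mid y$ need no fine-tuning, where $y$ is binary, is dependent on $x$, and is known not to affect $x$. For both values $c$ we have $p(x|y=c)\ne p(x)=p(x|set(y=c))$. So $y$ falls in $\mathbf L$, and $p(z|y=c)=p(z|set(y=c))$.

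The orientation of colliders receives no such support. Let $x$ be a fair coin. Let a hidden fair coin decide whether $y$ copies $x$ or $z$ copies $y$, the other of $y,z$ being a fresh coin. Then $x$ is a direct cause of $y$ and $y$ of $z$, but $x\perp\!\!\!\perp z$ is nudge-invariant.

Theorem 2 also bears on the argument of Wood and Spekkens (2015) that classical explanations of Bell correlations are fine-tuned. Take independent settings $x,y$, a hidden fair coin $u$, and outcomes $a=u$ and $b=u\oplus xy$ (Popescu and Rohrlich, 1994). The absence of signaling is nudge-invariant, so it holds to any desired accuracy throughout the $1/20$-perturbations of a refinement. In each of them, $a\oplus b=xy$ has probability at least $0.8-\delta$ for every setting, above the local bound of $3/4$ when $\delta$ is small. Their theorem, which concerns exact independence, is untouched. But the hidden influence can be kept below any given threshold of detection without precise parameters. Valentini (1991) proposed equilibration as a different route to such concealment.

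## 8. Conclusion

For finite acyclic models, the sensitivity to parameters that no hidden mechanism can remove is exactly the sensitivity to nudges. With binary observed variables, an appeal to fine-tuning therefore excludes just those null effects that surgical experiments would expose anyway. It cannot dispose of Eberhardt's example unless one also assumes something about the hidden mechanisms, for instance that they are small.

We do not claim that nature often builds such refinements. Our constants are large, and a region of fixed width in each of many parameters has small total volume. The refinements also give some variables a number of children that grows as $\delta$ decreases, and we have not determined the criterion when that number is bounded. Assumptions of these kinds may well be reasonable, but they go beyond stability under changes of parameters.

## Appendix A. Proof of Theorem 1

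Here "perturbation" means $1/20$-perturbation. A variable with a deterministic table then departs from its prescribed value with probability at most $1/20$, whatever the values of its parents.

### A.1 Trees

A *tree* is a network of binary variables with deterministic tables and at most three parents each, in which every variable but one, the *output*, has exactly one child. Each leaf has one parent outside the tree, called an *input*. Disjoint trees may share inputs, and they are independent given the inputs. A tree is *reliable* for a function $F$ if it computes $F$ and, under every perturbation and on every input, errs with probability at most $1/16$.

**Lemma 1** *Let $F$ be a $\{0,1\}$-valued function of finitely many finite-valued inputs, and let $\eta>0$. There is a reliable tree for $F$ such that, for each perturbation, there are $\lambda_0\le1/16$ and $\lambda_1\ge15/16$ with*

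$$|p(\text{output}=1\mid e)-\lambda_{F(e)}|\le\eta\qquad\text{for every input configuration }e.$$

**Proof.** A leaf that tests whether an input has a given value is reliable. Every $F$ is built from such tests by *nand*. The *nand* of two disjoint reliable trees errs with probability at most $1/8+1/20=7/40$. The majority of three disjoint copies of a tree with error at most $p$ has error at most $3p^2+1/20$. This map has fixed points $(1\pm\sqrt{0.4})/6$, the smaller below $1/16$ and the larger above $7/40$. So finitely many rounds of majority restore reliability, and further rounds preserve it. By induction $F$ has a reliable tree.

Fix a perturbation. The *spread* of a tree is the largest difference in $p(\text{output}=1\mid e)$ between two inputs with the same value of $F$. Consider the majority of three reliable trees, each of spread at most $\sigma$. Its output probability is affine in each of their three output probabilities. When two of the trees agree, the value of the third changes the relevant table entry by at most $1/20$. They disagree with probability at most $1/8$. Each slope is therefore at most $7/40$ in absolute value. Changing the three probabilities one at a time shows that the new spread is at most $21\sigma/40$.

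After a number of rounds depending only on $\eta$, the spread is at most $\eta$. Let $\lambda_b$ be the output probability at any $e$ with $F(e)=b$, or $b$ itself if there is none. ∎

### A.2 Cells

Let $\beta$ bits suffice to code each variable of $M$. Choose $\gamma>0$ with

$$\kappa:=2^{82}\sqrt\gamma\le\frac1{200\beta}.$$

Choose an odd $m$ with $2e^{-2m(7/16)^2}\le\gamma/2$, and put $\eta=\gamma/(8m)$.

A *cell* with *task* $F$ consists of $m$ disjoint trees for $F$ from Lemma 1. Its *state* is the vector of their outputs, and its *value* is the majority of these outputs.

Fix a perturbation and sum out the interiors of the trees. We may generate output $j$ by comparing an independent uniform number $U_j$ with its conditional probability of being 1. Let $\lambda_{j,0},\lambda_{j,1}$ be its constants from Lemma 1. Call the cell *faulty* if, for some $b\in\{0,1\}$, one of the following holds:

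- some $U_j$ is within $\eta$ of $\lambda_{j,b}$;
- the majority of the bits $\mathbf 1[U_j\le\lambda_{j,b}]$ is not $b$.

By Hoeffding's inequality this has probability at most $4m\eta+\gamma/2=\gamma$. Faults depend only on a cell's own uniform numbers, so they are independent. A cell that is not faulty has state $(\mathbf 1[U_j\le\lambda_{j,F(e)}])_j$ on input $e$. Thus *it has the value $F(e)$, and its state depends on its input only through that value.*

### A.3 Bundles

A *bundle* consists of $w$ cells, in positions $1,\dots,w$. We connect bundles by a standard expansion property, of the kind used by Pippenger (1985).

**Lemma 2** *For every $w$ one can give each position a list of 81 positions, with repetitions allowed, so that for every set $S$ with $|S|\le w/8$, at most $|S|/4$ positions have a majority of their list in $S$.*

**Proof.** Choose all entries independently and uniformly. If $|S|=s\ge1$, a given list has a majority in $S$ with probability at most $2^{81}(s/w)^{41}\le(4s/w)^{40}$. A violation involves $\lfloor s/4\rfloor+1\le s$ such lists. The probability of a violation for some set of size $s$ is therefore at most

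$$(ew/s)^{2s}(4s/w)^{10s}\le(e^2/16)^s<2^{-s}.$$

The sum over $s$ is less than one. ∎

A bundle has more than $w/32$ faulty cells with probability at most $2^w\gamma^{w/32}\le2^{-w}$. We then say that it *fails*.

### A.4 The refinement

Suppose first that the tables of $M$ have a common denominator $q\ge2$. Each variable $i$ is then a function of its parents and an independent $r_i$ that is uniform on $\mathbb Z_q$.

Give the module of $i$ its own $w$ parentless fair coins, and use their sum modulo $q$ as $r_i$. Under a perturbation the coins remain independent, with biases in $[0.45,0.55]$. Each nontrivial Fourier coefficient of such a coin on $\mathbb Z_q$ has modulus at most some $\rho<1$ depending only on $q$. Hence $r_i$ is within $q\rho^w$ of uniform in total variation.

By keeping a running sum, a Boolean circuit with $O(w)$ two-input gates computes the bits of $i$ from the coins and the bits of its parents. Let each output bit have its own gate. Represent each wire by a bundle, as follows.

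- For a coin, or a bit of an observed parent, every cell has the task of reporting that bit.
- For a bit of a hidden parent, use the corresponding output bundle of that parent's module.
- For a gate $g$ with input bundles $P$ and $Q$, the task of cell $j$ is the majority, over the positions $l$ in the list of $j$, of $g$ applied to the values of $P_l$ and $Q_l$.

The carrier of a hidden variable consists of the tree outputs in its output bundles. A value corresponds to the configuration in which each of these equals the appropriate bit.

For an observed variable $i$, follow each output bundle by a *tail* of $w$ further bundles. The task of each cell in a tail is the majority of the values on its list in the preceding bundle. The first cell of the last bundle is the *final cell*. Variable $i$ has the tree outputs of its final cells as parents, and takes the value coded by the values of these cells, with a fixed default for unused codes. If $i$ is binary, we instead make it the output of a reliable tree that computes the value of its one final cell. In either case $i$ depends on the tails only through the states of the final cells, and it departs from the coded value with probability at most $1/16$.

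There are $O(w)$ bundles of $w$ cells. The tasks come from a finite collection that does not depend on $w$, so cells have bounded size. The refinement thus has $O(w^2)$ variables and satisfies the third claim of the theorem.

### A.5 Forgetting

The next lemma shows that a tail keeps the bit it receives and forgets everything else. The counting of backward clusters follows Toom (1980) and Berman and Simon (1988).

**Lemma 3** *Run a tail twice with the same uniform numbers, from two states of the incoming bundle in each of which at most $w/16$ cells have a value other than $b$. The final cell has the same state in both runs, except with probability at most $(w+2)2^{-w}$. If all incoming cells have value $b$, the final cell has value $b$, except with probability at most $2\kappa+w2^{-w}$.*

**Proof.** Number the bundles $0,\dots,w$, starting with the incoming one. At a cost of $w2^{-w}$ in probability, assume that none of the bundles $1,\dots,w$ fails.

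Let $Z_0$ contain the incoming cells whose value differs from $b$ in either run. Let $Z_{t+1}$ contain the cells of bundle $t+1$ that are faulty or have a majority of their list in $Z_t$. Then $|Z_0|\le w/8$, and Lemma 2 gives $|Z_t|\le w/16$ for $t\ge1$. By induction, a cell of bundle $t\ge1$ outside $Z_t$ has value $b$ and the same state in both runs.

Suppose the final cell is in $Z_w$. Let $W_w$ consist of that cell, and let $W_t$ contain the members of $Z_t$ that are on the list of some member of $W_{t+1}$. Put $W=W_1\cup\dots\cup W_w$ and $k=|W|$. A member of $W_{t+1}$ that is not faulty has a majority of its list in $W_t$. By Lemma 2 there are at most $|W_t|/4$ of these. Summing over $t$,

$$\#\{\text{cells of }W\text{ that are not faulty}\}\le(k+|W_0|)/4. \tag{3}$$

If the state of a cell differs between the runs, so does the state of some cell on its list. A difference in the final cell therefore traces back through $Z_{w-1},\dots,Z_1$. Then $k\ge w\ge|W_0|$, and (3) shows that at least half of $W$ is faulty.

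There are at most $2^{81k}$ possibilities for a set $W$ of size $k$. Indeed, $W$ can be explored from the final cell by recording, for each member, which entries of its list belong to $W$. Any one possibility is at least half faulty with probability at most $2^k\gamma^{k/2}$. The total is at most $\sum_{k\ge w}\kappa^k\le2\cdot2^{-w}$.

For the second claim, take the two runs to be identical, with $Z_0$ empty. A wrong final value puts the final cell in $Z_w$. Since $W_0$ is empty, (3) again makes at least half of $W$ faulty, now with $k\ge1$. The total is at most $\sum_{k\ge1}\kappa^k\le2\kappa$. ∎

### A.6 Completing the proof

Fix a perturbation $N$. For an observed variable $i$, let $\Gamma_i(\cdot|a)$ be its distribution when every tree output in the bundles feeding its tails equals the appropriate bit of $a$. This depends only on $N$. By Lemma 3, for all sufficiently large $w$,

$$\Gamma_i(a|a)\ge1-\tfrac1{16}-\beta(2\kappa+w2^{-w})\ge\tfrac9{10}.$$

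Now fix $h$ and a nudge $\Lambda$, and generate $N_h^\Lambda$ module by module. The *correct* value of a wire is the one that faultless circuits would compute from the actual coins, the held values, and the actual values of the observed variables.

Suppose no bundle outside the tails fails. Then every such bundle has at most $w/16$ incorrect cells. This is immediate for coins, observed parents and held carriers. At a gate, at most $w/8$ positions are incorrect in one of the two inputs. By Lemma 2 they mislead at most $w/32$ cells, and faults account for at most $w/32$ more.

So if $a$ is the correct output of the circuit for an observed variable $i$, Lemma 3 applies to each of its tails. Given everything generated before these tails, the distribution of $i$ prior to the nudge $\Lambda_i$ is within $\beta(w+2)2^{-w}$ of $\Gamma_i(\cdot|a)$.

Compare this with an ideal process that uses the same coins, computes faultlessly, draws each observed variable from $\Gamma_i(\cdot|a)$, and then applies $\Lambda_i$. Couple the two processes maximally at each observed variable in causal order. They agree on $\mathbf O$ except with probability $O(w2^{-w})$, which includes the probability of a failing bundle. The ideal process is $(M_h^\Gamma)^\Lambda$, except that each of the independent variables $r_i$ is only within $q\rho^w$ of uniform. Therefore

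$$d(N_h,M_h^\Gamma)=O(w2^{-w}+\rho^w),$$

uniformly in $N$ and $h$. Some $w=O(\log(1/\delta))$ makes this at most $\delta$, which proves the second and fourth claims. Without perturbation $\Gamma$ is the identity, which proves the first.

Finally, let $M$ have arbitrary real tables and $s$ variables. Replace each row by a rational one within $\delta/(2s)$. This changes every $M_h^\Gamma$ by distance at most $\delta/2$. Apply the construction with accuracy $\delta/2$. The bound $\beta m$ on the parents of non-binary variables is unaffected. ∎

## Appendix B. Proof of Theorem 5

*Large changes to few tables.* The difference $F_{ab}-F_{1-a,1-b}$ is affine in each table. If $K$ is a table of $N$ and $K'$ is any replacement, then

$$K'=\varepsilon^{-1}\big((1-\varepsilon)K+\varepsilon K'\big)-(\varepsilon^{-1}-1)K.$$

Both tables on the right are allowed in an $\varepsilon$-perturbation, and the absolute values of their coefficients sum to at most $2/\varepsilon$. So any model obtained by replacing at most $r$ tables of $N$ satisfies

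$$|F_{ab}-F_{1-a,1-b}|\le\theta_r:=2\delta(2/\varepsilon)^r. \tag{4}$$

*One step.* Say that a variable *reports* $x$ if, under each $set(x=a,y=b)$, it takes a value $\pi_a$ with certainty, where $\pi_0\ne\pi_1$. Let $N_0$ and $N_1$ differ only in the table of a variable $i\notin\{x,y\}$ that has a parent reporting $x$. Suppose both agree with $N$ outside a set of at most $r$ tables, which includes that of $i$.

Form a hybrid in which $i$ uses the rows of $N_a$ when that parent has value $\pi_a$. In the hybrid, $F_{ab}$ equals $F_{ab}(N_a)$. Applying (4) to the hybrid and then to $N_1$ gives

$$|F_{0b}(N_0)-F_{0b}(N_1)|\le|F_{0b}(N_0)-F_{1,1-b}(N_1)|+|F_{1,1-b}(N_1)-F_{0b}(N_1)|\le2\theta_r.$$

The same bound for $F_{1b}$ follows by exchanging the roles of $\pi_0$ and $\pi_1$. The argument applies equally to a parent that reports $y$.

*Cuts.* Measure the distance of a variable from $\{x,y\}$ along directed paths. Let $W$ be a set of variables at distance $s\ge1$ that meets every directed path from $\{x,y\}$ to $z$, and put $r=|W|+s$.

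We make the members of $W$ constant, one at a time. For each member, take a shortest path to it from $x$ or $y$. Moving forward along the path, replace the tables of its $s-1$ interior variables so that they report the start of the path. Then make the member constant. Then restore the interior tables in reverse order. Each of these $2s-1$ replacements is a step of the kind just considered. Interior variables are not in $W$, and no more than $r$ tables are involved at any time.

Each $F_{ab}$ changes in total by at most $4|W|s\,\theta_r\le r^2\theta_r$. Initially $F_{01}-F_{00}\ge1-2\delta\ge1/2$. At the end $F_{01}=F_{00}$, since every directed path to $z$ is cut. Hence

$$\tfrac12\le2r^2\theta_r=4r^2\delta(2/\varepsilon)^r\le\delta(8/\varepsilon)^r,$$

and so $|W|+s\ge k$.

The distance of $z$ is finite because $F_{01}\ne F_{00}$. Taking $W=\{z\}$ shows that it is at least $k-1$. Distance increases by at most one along an arrow. So for each $s=1,\dots,k-1$, the variables at distance exactly $s$ meet every directed path from $\{x,y\}$ to $z$, and there are at least $k-s$ of them. Summing over $s$ gives $k(k-1)/2$. ∎

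## References

H. Andersen. When to expect violations of causal faithfulness and why it matters. *Philosophy of Science*, 80:672–683, 2013.

P. Berman and J. Simon. Investigations of fault-tolerant networks of computers. In *STOC '88*, 1988.

P. Boeken, P. Forré, and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

G. F. Cooper. A simple constraint-based algorithm for efficiently mining observational databases for causal relationships. *Data Mining and Knowledge Discovery*, 1:203–224, 1997.

F. Eberhardt. Direct cause. Manuscript, Carnegie Mellon University.

Y. Ishai, M. Prabhakaran, A. Sahai, and D. Wagner. Private circuits II: Keeping secrets in tamperable circuits. In *EUROCRYPT '06*, 2006.

B. Mazaheri, J. Zhang, and C. Uhler. Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816, 2026.

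M. McDermott. Redundant causation. *British Journal for the Philosophy of Science*, 46:523–544, 1995.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *UAI '95*, pages 411–418, 1995.

J. Pearl. *Causality.* Cambridge University Press, 2000.

N. Pippenger. On networks of noisy gates. In *FOCS '85*, pages 30–38, 1985.

S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. *Foundations of Physics*, 24:379–385, 1994.

J. Ramsey, P. Spirtes, and J. Zhang. Adjacency-faithfulness and conservative causal inference. In *UAI '06*, 2006.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search.* MIT Press, 2nd edition, 2000.

A. L. Toom. Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems.* Dekker, 1980.

C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41:436–463, 2013.

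A. Valentini. Signal-locality, uncertainty, and the subquantum H-theorem. I. *Physics Letters A*, 156:5–11, 1991.

J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, pages 43–98. Princeton University Press, 1956.

C. J. Wood and R. W. Spekkens. The lesson of causal discovery algorithms for quantum correlations: Causal explanations of Bell-inequality violations require fine-tuning. *New Journal of Physics*, 17:033002, 2015.

J. Woodward. *Making Things Happen.* Oxford University Press, 2003.

J. G. Young, M. A. Hernán, and J. M. Robins. Identification, estimation and approximation of risk under interventions that depend on the natural value of treatment using observational data. *Epidemiologic Methods*, 3:1–19, 2014.
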